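# Surplus-Based Last-Iterate Guarantees for Optimistic Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimism is the standard way to explore in bandits and reinforcement learning. Its guarantees are cumulative, and they allow a poor decision at any single round. A uniform last-iterate (ULI) guarantee bounds the regret of every round by one function that tends to zero. Liu et al. (2024) showed that the usual optimistic algorithms miss the optimal ULI rate, and left open whether lil'UCB has any ULI guarantee. We determine, up to constants, the ULI rate of multi-armed optimism for every nonincreasing exploration coefficient in a bounded range. A constant coefficient gives no rate at all, so the answer for lil'UCB is negative. A slowly decreasing coefficient gives the optimal rate up to a logarithmic overhead, which we characterize by a series test. The positive result holds for arbitrary nested confidence bounds. It also extends to optimistic value iteration, where every policy played has a certified gap of $\tilde{\mathcal O}(\sqrt{SA/t}+S^2A/t)$, with only logarithmic dependence on the horizon. Finally, we give a problem class that has a near-optimal uniform-PAC algorithm but no ULI algorithm.

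## 1 Introduction

Optimism in the face of uncertainty underlies many algorithms for sequential decision making. The task is to maximize an unknown function $f$ over a set $\mathcal D$. At round $t$, an optimistic algorithm builds an upper confidence bound $U_t$ on $f$ and plays

$$x_t\in\arg\max_{x\in\mathcal D}U_t(x).\tag{1}$$

This rule is used in multi-armed bandits (Auer et al., 2002), combinatorial bandits (Kveton et al., 2015), Bayesian optimization (Srinivas et al., 2010) and reinforcement learning (Azar et al., 2017). It needs one maximization per round, which is often tractable even when $\mathcal D$ is exponentially large. Its analysis bounds the sum of the instantaneous regrets $r_t=\sup f-f(x_t)$. The patient or customer served at round $t$, however, experiences $r_t$ alone. Can an optimistic algorithm guarantee that this number is small?

Liu et al. (2024) formalized the requirement as the *uniform last-iterate* (ULI) guarantee: with probability $1-\delta$, $r_t\le F(\delta,t)$ for all $t$. They proved that elimination algorithms attain $F=\tilde{\mathcal O}(t^{-1/2})$, whereas lil'UCB (Jamieson et al., 2014) cannot do better than $t^{-1/4}$. They concluded that optimistic algorithms cannot be near-optimal in this sense. Whether lil'UCB has a ULI guarantee at some slower rate was left open in their Section 3.2.

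We would like a method that i) controls every round at nearly the optimal rate, and ii) still selects its decision by maximizing an optimistic index. Earlier methods have one of these properties.

Uniform-PAC algorithms (Dann et al., 2017) are optimistic and bound the number of poor rounds, but those rounds can come arbitrarily late. Policy certificates (Dann et al., 2019) announce a poor round without preventing it. The sharpest analyses of episodic reinforcement learning (Zhang et al., 2021, 2024; Zamir et al., 2026; Zhou et al., 2026) concern cumulative regret or a final recommendation. Elimination controls every round, but it must optimize over the surviving decisions. In Liu et al. (2024), this takes a linearly constrained oracle for linear bandits and the elimination of whole policies for Markov decision processes (MDPs).

Our starting point is an observation of Wang et al. (2026), made for the purpose of stopping GP-UCB. They separate the coefficient $\beta_t$ used by the algorithm from the confidence parameters $\eta_t,\alpha_t$ needed by the analysis, and obtain

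$$r_t\le(\beta_t^{1/2}+\eta_t^{1/2})\,\sigma_{t-1}(x_t)-(\beta_t^{1/2}-\alpha_t^{1/2})\,\sigma_{t-1}(x)+\text{discretization error},\tag{2}$$

where $x$ is the discretized maximizer. Thus any optimism beyond what validity requires produces a negative term at the comparator. We call this extra optimism the *surplus*. Wang et al. bound the negative term through a global floor on $\sigma_{t-1}$.

We instead take as comparator *a decision that the algorithm will play later*. If the surplus has shrunk in the meantime, the negative term shows that this decision has little uncertainty left. Otherwise it would have been chosen earlier, when uncertainty earned a larger bonus. This leads to four results.

- **A general guarantee.** For any nested confidence bounds, a surplus of relative size $1/\log t$ converts the usual average bound into a bound on every round, at the cost of a factor $\log^2t$ (Theorem 3.1).
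- **The exact rate.** For $K$-armed bandits, we prove matching upper and lower bounds for every surplus schedule (Theorem 3.4). In particular, lil'UCB has no ULI guarantee. An overhead $g(t)$ over the elimination rate is attainable if and only if $\sum_k1/g(2^k)<\infty$.
- **Horizon-free reinforcement learning.** Optimistic value iteration with a vanishing surplus plays only $\epsilon$-optimal policies after $\tilde{\mathcal O}(SA/\epsilon^2+S^2A/\epsilon)$ episodes, for all $\epsilon$ at once (Theorem 3.9). This also removes the polynomial dependence on the horizon from the uniform-PAC and certificate bounds of Dann et al. (2019).
- **A separation.** Some problem classes have a near-optimal uniform-PAC algorithm and no ULI algorithm (Theorem 3.10). Hence cumulative guarantees alone cannot replace the confidence widths in our argument.

## 2 Background

At round $t=1,2,\dots$, the learner chooses $x_t$ from a fixed set $\mathcal D$ and receives feedback. We write $f^*=\sup f$ and $r_t=f^*-f(x_t)$. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

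### 2.1 Performance Criteria

Fix $\delta\in(0,1)$ and a class of instances. An algorithm has the *ULI guarantee* $F$ if $F(\delta,t)\to0$ as $t\to\infty$ and, on every instance of the class,

$$\mathbb P\{r_t\le F(\delta,t)\text{ for all }t\}\ge1-\delta.$$

Liu et al. (2024) further ask that $F$ be polynomial in $\log(1/\delta)$ and a product of powers of $\log t$ and $1/t$. They call $F=\tilde{\mathcal O}(t^{-1/2})$ near-optimal.

An algorithm is *uniform-PAC* with bound $N$ if, with probability at least $1-\delta$, at most $N(\epsilon)$ rounds have $r_t>\epsilon$, simultaneously for all $\epsilon>0$. A ULI guarantee implies such a bound. A *certificate* is an upper bound $c_t$ on $r_t$ that can be computed before round $t$.

### 2.2 Index Policies

A $K$-armed bandit has $K\ge2$ arms with i.i.d. rewards in $[0,1]$ and means $\mu_a$. Each arm is pulled once before round $1$. Let $\hat\mu_a(n)$ be the mean of the first $n$ rewards of arm $a$, and let $n_a$ be its current number of pulls.

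We call a bonus $w:[1,\infty)\to(0,\infty)$ *regular* if

$$w(1)\ge1,\qquad n^{1/2}w(n)\text{ is nondecreasing},\qquad n^{1/4}w(n)\text{ is nonincreasing}.\tag{3}$$

We call it *valid* if, on every instance, $|\hat\mu_a(n)-\mu_a|\le w(n)$ for all $a,n$ with probability at least $1-\delta$.

In the form studied by Liu et al. (2024), lil'UCB maximizes $\hat\mu_a(n_a)+w(n_a)$ with

$$w(n)=c\sqrt{\log\big(\delta^{-1}\log\max\{n,e\}\big)/n}.\tag{4}$$

This bonus is regular for $c\ge1$ and $\delta\le e^{-2}$. It is valid when $c$ is a large enough constant and $\delta$ is replaced by $\delta/K$ (Jamieson et al., 2014).

### 2.3 Analytic Settings

Our general result uses the following assumption.

**Assumption 2.1.** Before round $t$, the learner has functions $U_t:\mathcal D\to\mathbb R$ and $W_t:\mathcal D\to[0,\infty)$, both pointwise nonincreasing in $t$. With probability at least $1-\delta$,

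$$f(x)\le U_t(x)\le f(x)+W_t(x)\qquad\text{for all }x\text{ and }t.$$

Any time-uniform confidence bounds can be put in this form by the standard device of taking running minima.

We also consider episodic MDPs with $S$ states, $A$ actions and horizon $H$. The pair $z=(s,a)$ yields a random reward in $[0,1]$ with mean $R_z$, and a next state drawn from $P_z$. Both are unknown and do not depend on the step. The initial state $s_1$ is fixed; a random initial state can be modelled by adding one state and one step.

Here $\mathcal D$ is the set of deterministic Markov policies and $f(\pi)=V_1^\pi(s_1)$. We use the usual value functions $V_h^\pi$, $V_h^*$ and $Q_h^*$.

**Assumption 2.2.** $V_h^*(s)\le1$ whenever some policy reaches $s$ at step $h$ with positive probability.

This holds if the total reward of an episode is at most $1$, which is the normalization of Zhang et al. (2021).

## 3 Last-Iterate Guarantees

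A *schedule* is a deterministic nonincreasing sequence $\kappa_t\in[0,1]$. The default schedule is $\kappa_t=1/\log_2(2t)$. For $t\ge2$, it satisfies

$$\kappa_{\lfloor t/2\rfloor}-\kappa_t\ge\frac1{\log_2t}-\frac1{\log_2(2t)}\ge\frac1{\log_2^2(2t)}.\tag{5}$$

The generic method adds the surplus $\kappa_tW_t$ to the index in (1). We assume that the maximum is attained. Ties may be broken arbitrarily.

> **Algorithm 1: Optimism with a vanishing surplus**
>
> For $t=1,2,\dots$:
> 1. Choose $x_t\in\arg\max_{x\in\mathcal D}\{U_t(x)+\kappa_tW_t(x)\}$.
> 2. Report the certificate $c_t=(1+\kappa_t)W_t(x_t)$.
> 3. Play $x_t$ and update the confidence bounds.

**Theorem 3.1.** Under Assumption 2.1, with probability at least $1-\delta$, Algorithm 1 satisfies

$$r_t\le c_t\le\frac4{\kappa_u-\kappa_t}\,\min_{i\le u}W_i(x_i)\qquad\text{for all }u<t\text{ with }\kappa_u>\kappa_t.\tag{6}$$

In particular, with the default schedule and $u=\lfloor t/2\rfloor$,

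$$r_t\le c_t\le4\log_2^2(2t)\cdot\frac1u\sum_{i\le u}W_i(x_i)\qquad\text{for all }t\ge2.$$

The sum on the right is the quantity that standard regret analyses bound, and they bound it for every sequence of decisions. These analyses therefore carry over to individual rounds. We give two examples.

**Corollary 3.2.** With the default schedule, each of the following holds with probability at least $1-\delta$ for all $t\ge2$.

(a) *Semi-bandits.* Let $\mathcal D$ be a family of subsets of $d$ items, each of size at most $m$. Item rewards lie in $[0,1]$, are i.i.d. over rounds, add up, and are observed for the chosen items. Then

$$r_t=\mathcal O\Big(\log^2t\,\sqrt{dm\log(2dt/\delta)/t}\Big),$$

using one linear maximization over $\mathcal D$ per round.

(b) *Gaussian process bandits.* Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation for a kernel bounded by $1$, and let $\gamma_t$ be the maximum information gain. Suppose that $\beta_t$ is nondecreasing and that $|f-\mu_{t-1}|\le\beta_t^{1/2}\sigma_{t-1}$ on $\mathcal D$ for all $t$, with probability at least $1-\delta$. Then

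$$r_t\le c_t=\mathcal O\Big(\log^2t\,\sqrt{\beta_t\gamma_t/t}\Big).$$

The proofs are in Appendix A.

**Remark 3.3 (Known number of rounds).** If only $T$ rounds are played, $U_t$ need not be monotone. The larger surplus $\kappa_t=2\log_2(T/t)$ gives

$$r_t\le(1+2\log_2T)^2\min_{i\le t/2}W_i(x_i)\qquad\text{for }2\le t\le T.$$

For GP-UCB with a parameter $\beta$ that is valid up to round $T$, the only change is to use the coefficient $\beta^{1/2}(1+4\log_2(T/t))$. This is also proved in Appendix A.

### 3.1 The Exact Rate for Multi-Armed Bandits

We next show that the dependence on the schedule in (6) cannot be improved. With $W_t(a)=2w(n_a)$, Algorithm 1 maximizes

$$\min_{n\le n_a}\{\hat\mu_a(n)+w(n)\}+2\kappa_t\,w(n_a).\tag{7}$$

Let $\bar w(t)=w(1+t/K)$. This is the width after uniform sampling, and hence the order of the ULI rate of successive elimination. Define

$$\rho(t)=\min\Big\{1,\ \min_{u<t:\ \kappa_u>\kappa_t}\frac{\bar w(u)}{\kappa_u-\kappa_t}\Big\},\tag{8}$$

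where an empty minimum is $+\infty$.

**Theorem 3.4.** Let $w$ be regular and let $(\kappa_t)$ be any schedule.

(a) If $w$ is valid, then with probability at least $1-\delta$, policy (7) satisfies $r_t\le12\rho(t)$ for all $t$.

(b) Let $s\ge K$ be an integer and $t=1024s$. There is an instance with deterministic rewards on which policy (7) has $r_v\ge\rho(t)/18$ at some round $v\in(s,t]$.

Thus $\rho$ is the worst-case last-iterate rate of (7), up to constant factors in value and in time.

If $\kappa_t$ is constant, then $\rho\equiv1$. On deterministic rewards, (7) with $\kappa_t=0$ and bonus (4) is exactly lil'UCB. Hence, for every $s$, there is an instance on which lil'UCB plays an arm with gap at least $1/18$ after round $s$. **So lil'UCB has no ULI guarantee at any rate.** This answers the question of Liu et al. (2024).

On the other hand, the default schedule changes the bonus by a factor $1+o(1)$ and is near-optimal. The negative conclusion of Liu et al. therefore does not extend beyond the bonuses they considered. The next result identifies the smallest possible overhead.

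**Corollary 3.5.** Let $w$ be regular and valid. Let $g\ge1$ be nondecreasing, with $g(t)\bar w(t)\to0$. Some schedule gives policy (7) a ULI guarantee of order $g(t)\bar w(t)$ if and only if

$$\sum_{k\ge0}\frac1{g(2^k)}<\infty.$$

For example, an overhead of order $\log t\,(\log\log t)^2$ is attainable, while $\log t\,\log\log t$ is not.

Deterministic rewards allow an index to stop just above the optimal mean, so one might hope that noise repairs lil'UCB. It does not, as long as $F$ must be polynomial in $\log(1/\delta)$.

**Proposition 3.6.** Consider two arms with means $3/4$ and $3/4-\Delta$ and additive i.i.d. centered noise in $[-1/4,1/4]$. Let $w$ be regular. Suppose that, with probability at least $1/2$, $|\hat\mu_a(n)-\mu_a|\le w(n)/2$ for all $a,n$. Then for every integer $s\ge1$, there is $\Delta\in[1/24,1/2]$ for which the index $\hat\mu_a(n_a)+w(n_a)$ selects the worse arm after round $s$ with probability at least $\min\{w(s)/2,1/24\}$.

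By the law of the iterated logarithm, bonus (4) meets the hypothesis for all small $\delta$. Since $w(s)\ge s^{-1/2}$, constant regret can occur after order $\delta^{-2}$ rounds with probability above $\delta$. This excludes every guarantee of the form $\operatorname{polylog}(t/\delta)\,t^{-p}$ with $p>0$. The proofs for this subsection are in Appendix B.

### 3.2 Horizon-Free Bounds for Optimistic Value Iteration

In an MDP, the index must be computed by dynamic programming, and the width of a policy depends on the unknown transitions. We therefore put the surplus inside the Bellman backup.

For a distribution $p$ and a function $V$ on the states, write $pV$ for the mean and $\operatorname{Var}_pV$ for the variance. Once a pair $z$ has been visited $2^j$ times, $j\ge0$, we store a *snapshot*. It consists of the empirical mean reward $\hat R$ and the empirical transition distribution $\hat p$ of the first $2^j$ visits, together with

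$$\ell=2^{-j}\log\frac{12SA(S+H+1)(j+1)^2}{\delta}.$$

Each snapshot defines a bonus and a backup operator:

$$b(V)=\sqrt{8\ell\,(\hat R+\operatorname{Var}_{\hat p}V)+(64S\ell)^2},\qquad\mathcal T^\kappa V=\hat R+\hat pV+(1+\kappa)\,b(V).\tag{9}$$

> **Algorithm 2: Value iteration with a vanishing surplus**
>
> For episodes $t=1,2,\dots$:
> 1. Set $\bar V_{t,H+1}=0$.
> 2. For $h=H,\dots,1$ and every pair $z$, let $\bar Q_{t,h}(z)$ be the minimum of $1+\kappa_t$ and the values $\mathcal T^{\kappa_t}\bar V_{t,h+1}$ over all stored snapshots of $z$. Set $\bar V_{t,h}(s)=\max_a\bar Q_{t,h}(s,a)$.
> 3. Play a deterministic greedy policy $\pi_t$ for $\bar Q_t$, and store any new snapshots.

Episode $t$ takes $\mathcal O(S^2AH\log(2tH))$ arithmetic operations. The following lemma is the counterpart of (6).

**Lemma 3.7.** Under Assumption 2.2, with probability at least $1-\delta/2$, the following holds for all $u<t$ with $\kappa_u>\kappa_t$ and all reachable $(h,s)$:

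$$V_h^*(s)-V_h^{\pi_t}(s)\le\bar V_{t,h}(s)-V_h^{\pi_t}(s)\le130\,\frac{\bar V_{u,h}(s)-\bar V_{t,h}(s)}{\kappa_u-\kappa_t}.\tag{10}$$

The right side is observable. The current policy is thus certified by how little the optimistic value has dropped, and no lower confidence bound is computed.

**Summary of Proof Techniques.**

1. The bonus makes the backup monotone in $V$, an idea due to Zhang et al. (2021). Keeping every snapshot also makes it monotone in $t$. We minimize over past *operators* rather than past values, so that a decrease of $\kappa_t$ reaches pairs that are no longer visited.
2. The backup is convex, and its gradient is a probability vector. We run the analysis under the transition kernel formed by these gradients.
3. The term of order $S\ell$ in the bonus pays for the dependence of $\pi_t$ on the data, as in Dann et al. (2019).
4. Variance terms are absorbed by the potential $x+x^2$, which avoids factors of $H$. Related second-moment arguments appear in Zhang et al. (2021) and Lee and Oh (2025).

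**Sketch of Proof.** At each pair chosen by $\pi_t$, take the snapshot that attained the minimum in episode $u$. Convexity shows that the drop $\bar V_u-\bar V_t$ is at least $\kappa_u-\kappa_t$ times the accumulated bonus under the gradient kernel. The potential argument shows that $\bar V_t-V^{\pi_t}$ is at most a constant times the same accumulated bonus. Comparing the two bounds gives (10).

It remains to bound the drop, which is at most $\bar V_u-V^*$. Define

$$L_t=\log\frac{12SA(S+H+1)\log_2^2(2tH)}{\delta},\qquad\zeta_t=\frac{SA\,L_t\log(1+tH)}t.$$

**Lemma 3.8.** Under Assumption 2.2, there is an event of probability at least $1-\delta$ on which Lemma 3.7 holds and, for all $u\ge1$,

$$0\le\bar V_{u,1}(s_1)-f^*\le450\sqrt{f^*\zeta_u}+31000\,S\zeta_u.$$

**Theorem 3.9.** Under Assumption 2.2, run Algorithm 2 with the default schedule. For $t\ge2$, let $c_t$ be the right side of (10) at $(1,s_1)$ with $u=\lfloor t/2\rfloor$. With probability at least $1-\delta$, for all $t\ge2$,

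$$r_t\le c_t\le C\log_2^2(2t)\Big(\sqrt{f^*\zeta_t}+S\zeta_t\Big)=\tilde{\mathcal O}\Big(\sqrt{\frac{f^*SA}t}+\frac{S^2A}t\Big),$$

where $C$ is an absolute constant. Moreover, $f(\pi_t)$ and $f^*$ both lie in $[\bar V_{t,1}(s_1)-c_t,\ \bar V_{t,1}(s_1)]$.

The proofs are in Appendix C.

### 3.3 Cumulative Guarantees Alone Do Not Suffice

Liu et al. (2024) separated the uniform-PAC and ULI criteria for one algorithm, on a class where other algorithms satisfy both. This leaves the possibility of a general conversion from the first criterion to the second. We rule it out.

**Theorem 3.10.** There is a class of stochastic bandits, with countably many arms and rewards in $[0,1]$, such that for every $\delta<1/2$:

(a) some algorithm is uniform-PAC with $N(\epsilon)=\mathcal O\big(\epsilon^{-2}\log(\delta^{-1}\log(3/\epsilon))\big)$ for $\epsilon\in(0,1)$;

(b) no algorithm has a ULI guarantee.

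In this class, one arm is either slightly better or much worse than all the others. The learner can locate it only after many rounds, and must then try it. The proof is in Appendix D.

## 4 Comparison with Existing Bounds

Table 1 compares Theorem 3.9 with earlier guarantees. The first three rows are taken from Table 1 of Zhang et al. (2021). The first two also require every one-step reward to be at most $1/H$.

**Table 1.** Bounds for accuracy $\epsilon$ with total reward at most $1$. Logarithmic factors are omitted.

| Method | Quantity bounded | Bound |
|---|---|---|
| UBEV (Dann et al., 2017) | number of episodes with $r_t>\epsilon$ | $SAH^2/\epsilon^2+S^2AH^2/\epsilon$ |
| ORLC (Dann et al., 2019) | number of episodes with $c_t>\epsilon$ | $SA/\epsilon^2+S^2AH^2/\epsilon$ |
| MVP (Zhang et al., 2021) | episodes until the average regret is $\epsilon$ | $SA/\epsilon^2+S^2A/\epsilon$ |
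| Policy elimination (Liu et al., 2024) | last episode with $r_t>\epsilon$ | $\operatorname{poly}(S,A,H)/\epsilon^2$ |
| Algorithm 2 | last episode with $c_t>\epsilon$ | $SA/\epsilon^2+S^2A/\epsilon$ |

The last row implies the same bound, up to logarithmic factors, for each of the other four quantities. Summing it over $T$ episodes gives regret $\tilde{\mathcal O}(\sqrt{SAT}+S^2A)$. Its leading term is therefore optimal up to logarithms, by the $\Omega(\sqrt{SAT})$ lower bound for contextual bandits (see Zhang et al., 2021).

## 5 Scope and Limitations

The argument compares the indices of one decision at two different times. It needs a fixed decision set and does not cover adversarially chosen contexts.

The series test concerns the index (7), whose surplus is proportional to the width. It is not a lower bound for all algorithms, since elimination avoids the overhead.

Theorem 3.9 inherits the lower-order term of MVP, so it matches the minimax rate only for $t\gtrsim S^3A$. Its dependence on $H$ is logarithmic rather than absent. We have not optimized its constants or evaluated the algorithms empirically.

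## 6 Conclusions

For the index policies studied here, last-iterate behavior is governed by how much the exploration coefficient decreases. A constant coefficient, as in lil'UCB, gives no uniform rate. A slowly vanishing surplus makes every round nearly as good as the usual bound on the average round. The same mechanism works for arbitrary nested confidence bounds and inside value iteration, where it gives horizon-free certificates for every policy played.

## A Proofs of Section 3

**Proof of Theorem 3.1.** Work on the event of Assumption 2.1. Let $M_t=U_t(x_t)+\kappa_tW_t(x_t)$ be the maximal index. Every index is nonincreasing in $t$, so $M_t$ is nonincreasing. The confidence bounds give

$$f^*\le M_t\le f(x_t)+(1+\kappa_t)W_t(x_t),\tag{11}$$

and hence $r_t\le c_t$.

For $u<t$, use $x_t$ as the comparator at round $u$:

$$M_u\ge U_u(x_t)+\kappa_uW_u(x_t)\ge U_t(x_t)+\kappa_uW_t(x_t)=M_t+(\kappa_u-\kappa_t)W_t(x_t).$$

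For every $i\le u$, monotonicity and (11) give

$$M_u-M_t\le M_i-f^*\le2W_i(x_i).$$

Since $c_t\le2W_t(x_t)$, this proves (6). The second claim follows from (5). ∎

**Proof of Corollary 3.2.** (a) Put $w(0)=1$ and $w(n)=\min\{1,\sqrt{\log(4dn^2/\delta)/(2n)}\}$ for $n\ge1$. This sequence is nonincreasing. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, the empirical mean of every item after every number $n$ of observations is within $w(n)$ of its mean.

For an item $e$, let $U_t(e)$ be the minimum of $1$ and all its upper confidence bounds so far, and let $W_t(e)=2w(n_e)$. Summing over $e\in x$ gives functions that satisfy Assumption 2.1. The resulting index is linear in $x$.

Suppose item $e$ is chosen $N_e$ times in the first $u$ rounds. Since $\sum_eN_e\le mu$, Cauchy–Schwarz gives

$$\sum_{i\le u}W_i(x_i)=2\sum_e\sum_{n<N_e}w(n)=\mathcal O\Big(\sum_e\sqrt{N_e\log(2du/\delta)}\Big)=\mathcal O\Big(\sqrt{dmu\log(2du/\delta)}\Big).$$

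Now apply Theorem 3.1.

(b) Take

$$U_t=\min_{i\le t}\big(\mu_{i-1}+\beta_i^{1/2}\sigma_{i-1}\big),\qquad W_t=\min_{i\le t}2\beta_i^{1/2}\sigma_{i-1}.$$

These satisfy Assumption 2.1. For every query sequence, $\sum_{i\le u}\sigma_{i-1}^2(x_i)\le C_\gamma\gamma_u$, where $C_\gamma=2/\log(1+\sigma^{-2})$ and $\sigma^2$ is the noise variance of the model (Srinivas et al., 2010, Lemmas 5.3 and 5.4). Hence $\min_{i\le u}W_i(x_i)\le2\sqrt{C_\gamma\beta_u\gamma_u/u}$, and (5) and (6) finish the proof. ∎

**Proof of Remark 3.3.** Inequality (11) does not use monotonicity of $U_t$. Since $W_t$ is nonincreasing, for $i\le t/2$,

$$M_i\ge f(x_t)+\kappa_iW_t(x_t)\ge M_t+(\kappa_i-\kappa_t-1)W_t(x_t)\ge f^*+W_t(x_t).$$

By (11), $W_t(x_t)\le(1+\kappa_1)W_i(x_i)$ and $r_t\le(1+\kappa_1)W_t(x_t)$. ∎

## B Proofs of Section 3.1

By (3), $w$ is strictly decreasing, and

$$k^{-1/2}w(n)\le w(kn)\le k^{-1/4}w(n)\qquad\text{for all real }k,n\ge1.\tag{12}$$

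**Proof of Theorem 3.4(a).** In the first $u$ rounds, some arm is played at least $\lceil u/K\rceil$ times. Counting its initial pull, it has at least $\lceil u/K\rceil$ pulls just before the last of these plays. Since $\lceil u/K\rceil\le1+u/K\le2\lceil u/K\rceil$, (12) gives

$$\min_{i\le u}W_i(x_i)\le2\sqrt2\,\bar w(u).$$

The claim follows from (6), $8\sqrt2<12$ and $r_t\le1$. ∎

**Proof of Theorem 3.4(b).** Let $K-1$ good arms always pay $1$, and let one bad arm always pay $1-\Delta$. Write $\rho=\rho(t)$ and $\lambda_v=1+2\kappa_v\in[1,3]$. At round $v$, the index of arm $a$ is $\mu_a+\lambda_vw(n_a)$.

The counts of the good arms differ by at most one. If the bad arm has $n$ pulls before round $v$, the smallest of these counts is

$$m(v,n)=1+\Big\lfloor\frac{v-n}{K-1}\Big\rfloor.$$

The index of the bad arm minus the largest good index is therefore

$$d(v,n)=\lambda_v\big(w(n)-w(m(v,n))\big)-\Delta.$$

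We always have $m(v,n)\le2(1+v/K)$. If $n\le t/2$, then $m(t,n)\ge t/(2K)\ge256(1+s/K)$, because $s\ge K$. So (12) yields

$$w(m(v,n))\ge\frac{\bar w(v)}{\sqrt2},\qquad w(m(t,n))\le\frac{\bar w(s)}4\quad\text{for }n\le t/2.\tag{13}$$

*Case 1: $\bar w(s)\le\rho/6$.* Let $N$ be the least integer with $w(N)\le\rho/6$. Then $2\le N\le\lceil1+s/K\rceil\le t/2$, and $w(N)\ge w(N-1)/\sqrt2\ge\rho/9$. Set

$$\Delta=\lambda_t\big(w(N)-\bar w(s)/3\big)\in[\rho/18,\ 1/2].$$

For $v\le s$, definition (8) gives $(\kappa_v-\kappa_t)\rho\le\bar w(v)$. Also $\lambda_t\bar w(s)\le\lambda_v\bar w(v)$. Hence, whenever the bad arm has $N$ pulls at a round $v\le s$,

$$d(v,N)\le2(\kappa_v-\kappa_t)w(N)-\lambda_v\bar w(v)\Big(\frac1{\sqrt2}-\frac13\Big)\le\bar w(v)\Big(\frac23-\frac1{\sqrt2}\Big)<0.$$

So the bad arm has some number $n\le N$ of pulls after round $s$. If it is not played in rounds $s+1,\dots,t-1$, then (13) gives

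$$d(t,n)\ge\lambda_t\bar w(s)\Big(\frac13-\frac14\Big)>0,$$

and it is played at round $t$.

*Case 2: $\bar w(s)>\rho/6$.* Set $\Delta=\rho/18$. The bad arm is played only when it has strictly fewer pulls than every good arm. So it has $n\le1+s/K\le t/2$ pulls after round $s$. If it is not played in rounds $s+1,\dots,t-1$, then (13) gives

$$d(t,n)\ge\tfrac34\bar w(s)-\Delta>\rho/8-\rho/18>0,$$

and it is played at round $t$. ∎

**Proof of Corollary 3.5.** Suppose $\Gamma=\sum_{k\ge0}1/g(2^k)$ is finite. Take

$$\kappa_t=\frac1\Gamma\sum_{k:\,2^k>t}\frac1{g(2^k)}.$$

For $t\ge2$ and $u=\lfloor t/2\rfloor$, the interval $(u,t]$ contains a power of two. Hence $\kappa_u-\kappa_t\ge1/(\Gamma g(t))$. Since $u\ge t/3$, (12) gives $\rho(t)\le\sqrt3\,\Gamma g(t)\bar w(t)$. Theorem 3.4(a) gives the guarantee.

Conversely, suppose that some schedule has the guarantee $Cg(t)\bar w(t)$. Let $t=2^k$ with $k$ large. For $v\in(t/1024,t]$, (12) gives $\bar w(v)\le32\bar w(t)$. Theorem 3.4(b) therefore implies

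$$\rho(t)\le576\,Cg(t)\bar w(t)<1.$$

So $\rho(t)=\bar w(u)/(\kappa_u-\kappa_t)$ for some $u<t$. Choose $m\in\{1,\dots,k\}$ with $2^{k-m}\le u<2^{k-m+1}$. By (12),

$$\frac{\bar w(u)}{\bar w(t)}\ge\Big(\frac{K+t}{K+u}\Big)^{1/4}\ge\Big(\frac{2^{m-1}}{K+1}\Big)^{1/4}.$$

Consequently, for a constant $C'$ independent of $k$,

$$\frac1{g(2^k)}\le C'\sum_{m=1}^k2^{-m/4}\big(\kappa_{2^{k-m}}-\kappa_{2^k}\big).$$

For fixed $m$, the sum of $\kappa_{2^{k-m}}-\kappa_{2^k}$ over $k\ge m$ telescopes to at most $m$. Since $\sum_mm2^{-m/4}<\infty$, the series converges. ∎

**Proof of Proposition 3.6.** Draw $\Delta$ uniformly from $[1/24,1/2]$, independently of the noise. Let arm $1$ be the better arm, and put $J_a(n)=\hat\mu_a(n)-\mu_a+w(n)$. These variables do not depend on $\Delta$. Condition on a noise sequence in the assumed event, so that

$$w(n)/2\le J_a(n)\le3w(n)/2\qquad\text{for all }a,n.$$

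Let $N$ be the first $n$ with $J_2(n)\le1/2$. If $N=1$, then $J_2(N)\ge1/2$. Otherwise $w(N-1)>1/3$, so $J_2(N)\ge w(N-1)/(2\sqrt2)>1/12$.

Put $\eta=\min\{w(s)/2,1/24\}$. The interval $(J_2(N)-\eta,J_2(N))$ lies in $[1/24,1/2]$, so it contains $\Delta$ with probability at least $\eta$. Suppose it does.

While arm $2$ has at most $N$ pulls, its index is strictly above $\mu_1$. The index of arm $1$ tends to $\mu_1$ as its count grows. Hence arm $2$ is eventually pulled for the $(N+1)$-th time. At that moment, its index is below $\mu_1+w(s)/2$. Arm $1$ must then have more than $s$ pulls, so the round is later than $s$.

Finally, the interval $[1/24,1/2]$ has length less than $1/2$, so the conditional probability above is in fact at least $2\eta$. The noise event has probability at least $1/2$. A pull after round $s$ thus has probability at least $\eta$ on average over $\Delta$, and hence for some $\Delta$. ∎

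## C Proofs of Section 3.2

If $(h,s)$ is reachable and $z=(s,a)$, then $P_z$ and its snapshots are supported on states reachable at step $h+1$. We may therefore redefine $V_h^*$ and $V_h^\pi$ to be zero at unreachable pairs. The Bellman equations still hold at reachable pairs, and $0\le V^\pi\le V^*\le1$ everywhere. By construction, $0\le\bar V\le2$.

### C.1 Confidence Bounds

We use the following empirical Bernstein inequality.

**Lemma C.1 (Audibert et al., 2009, Theorem 1).** Consider $n$ i.i.d. variables in $[0,1]$ with mean $\mu$, empirical mean $\hat\mu$, and empirical variance $\hat v$ normalized by $n$. For $x>0$, with probability at least $1-3e^{-x}$,

$$|\hat\mu-\mu|\le\sqrt{2\hat vx/n}+3x/n.$$

The outcomes at each pair $z$ can be drawn in advance as an i.i.d. sequence. For each $z$ and $j$, apply Lemma C.1 with $n=2^j$ and $x=n\ell$ to the reward, to the $H$ functions $V_{h+1}^*$ of the next state, and to the $S$ indicators of the next state. The total failure probability is at most $\sum_{j\ge0}\delta/(4(j+1)^2)\le\delta/2$.

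Let $\mathcal E$ be the complementary event. The empirical variance of variables in $[0,1]$ is at most their empirical mean. So on $\mathcal E$, every snapshot of $z$ satisfies

$$\begin{aligned}|\hat R-R_z|&\le\sqrt{2\ell\hat R}+3\ell,\\ |(\hat p-P_z)V_{h+1}^*|&\le\sqrt{2\ell\operatorname{Var}_{\hat p}V_{h+1}^*}+3\ell,\\ |\hat p(s')-P_z(s')|&\le\sqrt{2\ell\hat p(s')}+3\ell.\end{aligned}\tag{14}$$

**Lemma C.2.** On $\mathcal E$, for every snapshot of $z$, every $h$, and every function $g$ on the states with values in $[0,2]$,

$$|\hat R-R_z+(\hat p-P_z)V_{h+1}^*|\le b(V_{h+1}^*),\tag{15}$$

$$|(\hat p-P_z)g|\le\sqrt{2S\ell\operatorname{Var}_{\hat p}g}+6S\ell,\tag{16}$$

$$\hat R\le2R_z+8\ell,\qquad\operatorname{Var}_{\hat p}g\le2\operatorname{Var}_{P_z}g+32S\ell.\tag{17}$$

*Proof.* The first two bounds in (14) add up to at most $\sqrt{4\ell(\hat R+\operatorname{Var}_{\hat p}V_{h+1}^*)}+6\ell$. The square of this is at most $8\ell(\hat R+\operatorname{Var}_{\hat p}V_{h+1}^*)+72\ell^2$, which proves (15).

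For (16), write $(\hat p-P_z)g=(\hat p-P_z)(g-\hat pg)$. Then apply the third bound in (14), Cauchy–Schwarz, and $|g-\hat pg|\le2$.

Since $\sqrt{2\ell y}\le y/2+\ell$, (14) gives $\hat R\le2R_z+8\ell$ and $\hat p(s')\le2P_z(s')+8\ell$. Insert the latter into $\operatorname{Var}_{\hat p}g\le\hat p\,(g-P_zg)^2$ to obtain (17). ∎

### C.2 Properties of the Backup

**Lemma C.3.** For $\kappa\in[0,1]$, the operator $\mathcal T^\kappa$ is convex and differentiable. At any $V\in[0,2]^S$, its gradient $q$ is a probability vector with the same support as $\hat p$. For every function $g$,

$$\operatorname{Var}_qg\ge\tfrac12\operatorname{Var}_{\hat p}g,\qquad|(q-\hat p)g|\le\sqrt{32\ell\operatorname{Var}_{\hat p}g}.\tag{18}$$

In particular, $\mathcal T^\kappa$ is monotone on $[0,2]^S$. Moreover,

$$|b(V)-b(V')|\le\sqrt{8\ell\operatorname{Var}_{\hat p}(V-V')}.\tag{19}$$

*Proof.* The bonus is the Euclidean norm of an affine function of $V$ that never vanishes. This gives convexity and differentiability, and the triangle inequality gives (19).

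Differentiating (9) yields $q(s')=\hat p(s')(1+\xi(s'))$, where

$$\xi=\frac{8(1+\kappa)\ell\,(V-\hat pV)}{b(V)}.$$

We have $\hat p\xi=0$. Since $b(V)\ge64\ell$, we have $|\xi|\le1/2$. So $q$ is a probability vector with $q\ge\hat p/2$, and

$$\operatorname{Var}_qg\ge\tfrac12\hat p\,(g-qg)^2\ge\tfrac12\operatorname{Var}_{\hat p}g.$$

Since $b(V)^2\ge8\ell\operatorname{Var}_{\hat p}V$, we also have $\hat p\,\xi^2\le32\ell$. Applying Cauchy–Schwarz to $(q-\hat p)g=\hat p\,[\xi(g-\hat pg)]$ completes (18). ∎

**Lemma C.4.** On $\mathcal E$, $V_h^*\le\bar V_{t,h}\le\bar V_{u,h}$ for all $u\le t$ and all $h$.

*Proof.* We use backward induction on $h$. At a reachable $(h,s)$ with $z=(s,a)$, monotonicity and (15) give, for every snapshot,

$$\mathcal T^{\kappa_t}\bar V_{t,h+1}\ge\mathcal T^{\kappa_t}V_{h+1}^*\ge Q_h^*(z).$$

Also $1+\kappa_t\ge Q_h^*(z)$. This proves the first inequality, which is trivial at unreachable pairs.

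For the second, every snapshot available in episode $u$ is available in episode $t$. Each term of the minimum is nondecreasing in both $\kappa$ and $V$. ∎

The next lemma describes the potential $\psi(x)=x+x^2$.

**Lemma C.5.** Let $p$ be a probability vector, and let $x$ and all entries of $g$ lie in $[0,2]$. If $x\le pg+e$ with $e\ge0$, then

$$\psi(x)\le p\,\psi(g)-\operatorname{Var}_pg+5e.$$

*Proof.* The function $\psi$ is increasing and $5$-Lipschitz on $[0,2]$, so $\psi(x)\le\psi(pg)+5e$. Also $\psi(pg)=p\,\psi(g)-\operatorname{Var}_pg$. ∎

Both remaining lemmas start from the same inequality. Fix an episode $t$ and put $X_h=\bar V_{t,h}-V_h^*$. Let $(h,s)$ be reachable and $z=(s,\pi_{t,h}(s))$. For any snapshot of $z$ available in episode $t$, we have $\bar V_{t,h}(s)\le\mathcal T^{\kappa_t}\bar V_{t,h+1}$. By (15), on $\mathcal E$,

$$X_h(s)\le\bar V_{t,h}(s)-Q_h^*(z)\le\hat pX_{h+1}+b(V_{h+1}^*)+2b(\bar V_{t,h+1}).\tag{20}$$

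### C.3 Proof of Lemma 3.7

Work on $\mathcal E$. Fix $u<t$ with $\eta=\kappa_u-\kappa_t>0$, and define

$$Y_h=\bar V_{t,h}-V_h^{\pi_t},\qquad G_h=\bar V_{u,h}-\bar V_{t,h},\qquad\Psi_h=\psi(X_h)+\psi(Y_h).$$

By Lemma C.4, $0\le X_h\le Y_h\le2$ and $G_h\ge0$. We prove by backward induction that

$$\eta\,\Psi_h(s)\le130\,G_h(s)\qquad\text{at every reachable }(h,s).\tag{21}$$

This implies (10), since $Y_h\le\Psi_h$. At $h=H+1$, both sides of (21) vanish.

Fix a reachable $(h,s)$ and let $z=(s,\pi_{t,h}(s))$. If $\bar Q_{u,h}(z)=1+\kappa_u$, then $G_h(s)\ge\eta$. In this case, (21) follows from $\Psi_h\le12$.

Otherwise, fix a snapshot that attains the minimum defining $\bar Q_{u,h}(z)$. Let $b=b(\bar V_{t,h+1})$, and let $q$ be the gradient of $\mathcal T^{\kappa_u}$ at $\bar V_{t,h+1}$.

*Step 1: a lower bound on the drop.* By convexity,

$$\begin{aligned}\bar V_{u,h}(s)&\ge\mathcal T^{\kappa_u}\bar V_{u,h+1}\\&\ge\mathcal T^{\kappa_u}\bar V_{t,h+1}+qG_{h+1}\\&=\mathcal T^{\kappa_t}\bar V_{t,h+1}+\eta b+qG_{h+1}.\end{aligned}$$

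The snapshot is still available in episode $t$, so $\mathcal T^{\kappa_t}\bar V_{t,h+1}\ge\bar Q_{t,h}(z)=\bar V_{t,h}(s)$. Hence

$$G_h(s)\ge qG_{h+1}+\eta b.\tag{22}$$

*Step 2: an upper bound on the errors.* Let $v=\operatorname{Var}_{\hat p}X_{h+1}+\operatorname{Var}_{\hat p}Y_{h+1}$. By (19) and (20),

$$X_h(s)\le\bar V_{t,h}(s)-Q_h^*(z)\le\hat pX_{h+1}+3b+\sqrt{8\ell v}.$$

The Bellman equations give

$$Y_h(s)=\bar V_{t,h}(s)-Q_h^*(z)+P_z(Y_{h+1}-X_{h+1}).$$

Apply (16) to $Y_{h+1}-X_{h+1}$, whose variance under $\hat p$ is at most $2v$. This yields

$$Y_h(s)\le\hat pY_{h+1}+3b+\sqrt{8\ell v}+2\sqrt{S\ell v}+6S\ell.$$

By (18), replacing $\hat p$ with $q$ in the first term of either bound costs at most $\sqrt{32\ell v}$. We now use

$$\sqrt8+2+\sqrt{32}\le11,\qquad11\sqrt{S\ell v}\le\frac v{20}+605S\ell,\qquad611S\ell\le10b.$$

With $e=13b+v/20$, these give

$$X_h(s)\le qX_{h+1}+e,\qquad Y_h(s)\le qY_{h+1}+e.$$

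*Step 3: absorbing the variance.* Apply Lemma C.5 to both inequalities and add the results. By (18), the two variances under $q$ sum to at least $v/2$. Therefore

$$\Psi_h(s)\le q\Psi_{h+1}-\frac v2+10e=q\Psi_{h+1}+130\,b.$$

The vector $q$ is supported on states reachable at step $h+1$. The induction hypothesis and (22) now give

$$\eta\Psi_h(s)\le130\,(qG_{h+1}+\eta b)\le130\,G_h(s).\qquad∎$$

### C.4 Proof of Lemma 3.8

Let $n_t(z)$ be the number of visits to $z$ before episode $t$.

*Step 1: one step under the true model.* Work on $\mathcal E$. Fix an episode $t$, a reachable $(h,s)$, and $z=(s,\pi_{t,h}(s))$ with $n_t(z)\ge1$. Use the newest snapshot of $z$. It has more than $n_t(z)/2$ samples, so $\ell\le2L_t/n_t(z)$.

Write $\hat v=\operatorname{Var}_{\hat p}X_{h+1}$ and $m_h(z)=R_z+\operatorname{Var}_{P_z}V_{h+1}^*$. By (20), (19) and (16), and since $\sqrt{32}+\sqrt2=\sqrt{50}$,

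$$X_h(s)\le P_zX_{h+1}+3b(V_{h+1}^*)+\sqrt{50S\ell\hat v}+6S\ell.$$

By (17),

$$b(V_{h+1}^*)\le4\sqrt{\ell\,m_h(z)}+67S\ell,$$

$$\sqrt{50S\ell\hat v}\le\frac{\hat v}{10}+125S\ell\le\frac15\operatorname{Var}_{P_z}X_{h+1}+129S\ell.$$

Combining these bounds gives

$$X_h(s)\le P_zX_{h+1}+\frac15\operatorname{Var}_{P_z}X_{h+1}+12\sqrt{\ell\,m_h(z)}+340S\ell.$$

Lemma C.5 cancels the variance term. With $\omega(z)=L_t/n_t(z)$, we obtain

$$\psi(X_h(s))\le P_z\psi(X_{h+1})+85\sqrt{\omega(z)m_h(z)}+3400\,S\omega(z).\tag{23}$$

*Step 2: one episode.* Let $\mathbb E_t$ denote expectation over the trajectory $z_h=(s_h,a_h)$ of $\pi_t$, given the earlier episodes. Set $\omega(z)=\infty$ if $n_t(z)=0$, and define

$$Z_t=\min\Big\{1,\sum_{h=1}^H\omega(z_h)\Big\},\qquad\bar Z_t=\mathbb E_tZ_t.$$

Let $\tau$ be the first step $h$ with $\omega(z_1)+\dots+\omega(z_h)>1$, or $H+1$ if there is none. This is a stopping time. Both $\sum_{h<\tau}\omega(z_h)$ and $\mathbf 1\{\tau\le H\}$ are at most $Z_t$.

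Iterate (23) up to $\tau$, use $\psi\le6$ and $X_{H+1}=0$, and apply Cauchy–Schwarz:

$$X_1(s_1)\le85\sqrt{\bar Z_t\;\mathbb E_t\sum_hm_h(z_h)}+(3400S+6)\bar Z_t.$$

The rewards contribute at most $f^*$ to $\mathbb E_t\sum_hm_h(z_h)$. For the variances, note that $0\le P_{z_h}V_{h+1}^*\le V_h^*(s_h)\le1$. Shifting the index of summation gives

$$\begin{aligned}\mathbb E_t\sum_h\operatorname{Var}_{P_{z_h}}V_{h+1}^*&\le\mathbb E_t\sum_h\Big[V_h^*(s_h)^2-(P_{z_h}V_{h+1}^*)^2\Big]\\&\le2\,\mathbb E_t\sum_h\Big[V_h^*(s_h)-P_{z_h}V_{h+1}^*\Big]=2f^*.\end{aligned}$$

Therefore, on $\mathcal E$,

$$\bar V_{t,1}(s_1)-f^*\le85\sqrt{3f^*\bar Z_t}+3406\,S\bar Z_t.\tag{24}$$

*Step 3: summing over episodes.* Suppose a pair has $n$ earlier visits and is visited $k\ge1$ times in an episode. Then

$$\min\Big\{1,\frac kn\Big\}\le\frac{3k}{1+n+k}\le3\log\frac{1+n+k}{1+n}.$$

Since $L_t\ge1$ is nondecreasing, summing over pairs and episodes gives

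$$\sum_{t\le u}Z_t\le3SA\,L_u\log(1+uH).$$

For $y\in[0,1]$ we have $e^{-y}\le1-y/2$, so $\mathbb E_te^{-Z_t}\le e^{-\bar Z_t/2}$. Thus $\exp\big(\sum_{t\le u}(\bar Z_t/2-Z_t)\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, with probability at least $1-\delta/2$, for all $u$,

$$\sum_{t\le u}\bar Z_t\le2\sum_{t\le u}Z_t+2\log\frac2\delta\le9u\zeta_u.$$

Intersect this event with $\mathcal E$. For each $u$, some $t\le u$ has $\bar Z_t\le9\zeta_u$. Lemma C.4 gives $f^*\le\bar V_{u,1}(s_1)\le\bar V_{t,1}(s_1)$, and (24) completes the proof. ∎

### C.5 Proof of Theorem 3.9

Work on the event of Lemma 3.8. Lemmas 3.7 and C.4 give

$$\bar V_{t,1}(s_1)-c_t\le f(\pi_t)\le f^*\le\bar V_{t,1}(s_1).$$

By (5), with $u=\lfloor t/2\rfloor$,

$$c_t\le130\log_2^2(2t)\,\big(\bar V_{u,1}(s_1)-f^*\big).$$

Since $t/3\le u\le t$, we have $\zeta_u\le3\zeta_t$. Lemma 3.8 now gives the stated bound. ∎

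## D Proofs of Section 3.3

**The class.** The arms are a base arm and all pairs $(k,i)$ with $k\ge1$ and $0\le i<2^k$. An instance is specified by $\theta\in[1/4,1/2)$, a level $k\ge1$, and a type, *prize* or *trap*. Its special arm is $(k,\lfloor2^k\theta\rfloor)$.

- Every other arm pays $1$ with probability $\theta$, and $1/2$ otherwise.
- In a prize instance, the special arm pays $1$ with probability $\theta+2^{-k}$, and $1/2$ otherwise. All other arms have gap $2^{-k-1}$.
- In a trap instance, the special arm always pays $0$. It has gap at least $1/2$, and all other arms are optimal.

**Proof of Theorem 3.10(a).** In stage $m=1,2,\dots$, put $n_m=\lceil32\cdot4^m\log(16m^2/\delta)\rceil$ and proceed as follows.

1. Pull the base arm $n_m$ times. Let $\hat\theta$ be its frequency of reward $1$.
2. Consider the arms $(m,\lfloor2^m\theta'\rfloor)$ with $\theta'\in[1/4,1/2)$ and $|\theta'-\hat\theta|\le2^{-m-3}$. There are at most two. Pull each $n_m$ times, but abandon it at its first reward $0$.
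3. If one of these arms has a frequency of reward $1$ above $\hat\theta+2^{-m-1}$, play it forever.

By Hoeffding's inequality, each frequency in stage $m$ is within $2^{-m-3}$ of its mean, except with probability $\delta/(8m^2)$. There are at most three frequencies per stage. So all of them are this accurate with probability at least $1-\delta$.

On this event, the algorithm never commits to a non-special arm. In a trap instance, it makes at most one suboptimal pull. In a prize instance, it commits to the special arm in stage $k$, after $\mathcal O(4^k\log(k/\delta))$ pulls. These pulls count toward $N(\epsilon)$ only if $2^{-k-1}>\epsilon$, which gives the claimed bound. ∎

**Proof of Theorem 3.10(b).** Suppose that an algorithm, possibly randomized, has a ULI guarantee $F$. Choose $t_0$ with $F(\delta,t)<1/2$ for all $t>t_0$. Let $\mathbb P_\theta$ be the law of the interaction when every arm pays $1$ with probability $\theta$ and $1/2$ otherwise.

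Fix $k\ge2$ and $\theta$, and let $\tau$ be the first round at which $(k,\lfloor2^k\theta\rfloor)$ is played. The law of $\tau$ is the same in the prize instance, in the trap instance, and under $\mathbb P_\theta$.

In the prize instance, $F(\delta,t)$ eventually falls below $2^{-k-1}$, so $\mathbb P_\theta(\tau<\infty)\ge1-\delta$. In the trap instance, the guarantee gives $\mathbb P_\theta(t_0<\tau<\infty)\le\delta$. Hence

$$\mathbb P_\theta(\tau\le t_0)\ge1-2\delta.$$

On the first $t_0$ rounds, the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_{1/4}$ is at most $2^{t_0}$. Take $\theta=i2^{-k}$ for each of the $2^{k-2}$ integers $i\in[2^{k-2},2^{k-1})$, and sum:

$$2^{k-2}(1-2\delta)\le2^{t_0}\sum_i\mathbb P_{1/4}\{\text{arm }(k,i)\text{ is played by round }t_0\}\le2^{t_0}t_0.$$

The right side does not depend on $k$, so this fails for large $k$. ∎
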